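\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Placement and Number of Sensors in Sampled-data in Space Control of Uncertain Strings with Weak or No Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines which finite sets of point sensors allow an uncertain semilinear string with fixed ends and unit wave speed to be stabilized.
The stiffness coefficient is unknown, time-varying and bounded by $\mu$, and the damping coefficient lies between $\beta\ge0$ and $R\beta$.
All causal control laws with a well-posed closed loop are admitted.
Stability means an $L_2$ bound on the displacement in terms of the initial energy and the disturbance.
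For length $\pi$ and $\beta\le1$, the largest tolerable $\mu$ equals $\inf_k k(\beta+\eta_k)$ up to factors depending on $R$ and on the shortest sampling interval, where $\eta_k$ is the root mean square of $\sin kx$ over the sensors.
Without damping, one sensor therefore gives a positive margin exactly when its relative position is badly approximable; almost every pair of sensors gives one, and no equidistant grid does.
For length $l$, fixed $R$ and $\beta\le\sqrt\mu$, the least number of sensors is of order $1+l\sqrt\mu$, uniformly in $\beta$, whereas equidistant grids need at least order $l\mu/\beta$ sensors as $\beta\to0$.
The optimal order is attained by a decentralized law that acts as point springs and dampers at explicit positions.
\end{abstract}

\section{Introduction}

The paper deals with a vibrating string whose stiffness and damping coefficients are unknown and may depend on the state, the position and the time.
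Only the displacements at finitely many points are measured.
We ask where these points must lie, and how many are needed, when the damping is weak or absent.

Feedback from spatial samples is developed for parabolic systems in \cite{FB12,AT14}.
In \cite{KT15} damped wave equations with time-independent nonlinearities are stabilized from modes or volume averages, and strongly damped ones from point values.
Observers for damped wave equations are designed in \cite{TF19}.
Furtat and Gushchin \cite{FG20} consider point measurements together with unknown time-varying coefficients and disturbances.
These works give sufficient conditions, and for waves they assume positive damping.

If the stiffness coefficient is bounded by $\mu$ and the damping is at least $\beta$, the conditions of \cite{FG20} require more than $l\mu/(\pi\beta)$ sensors on a string of length $l$ (Remark~\ref{RemModel}).
Such growth as $\beta\to0$ may seem unavoidable.
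Every mode with frequency below about $\mu/\beta$ can be excited by parametric resonance, and at $\beta=0$ no compact linear feedback gives exponential stability \cite{Gibson80}.

For a \emph{known linear} string, it is classical that observation and damping at one point depend on the arithmetic nature of that point \cite{JTZ98,AHT01,DZ06}; see also \cite[Section 6.2]{CPSST}.
Several point sources and simultaneous approximation are studied in \cite{AS26}, and the optimization of point dampers in \cite{TT26}.
Non-exponential decay is known to survive certain time-independent perturbations, both linear \cite{Paunonen12} and semilinear \cite{JL19}.
Limits on the uncertainty that feedback can handle are obtained in \cite{XG00} for discrete-time systems and in \cite{KK18} for parabolic systems.
To our knowledge, the corresponding limits for a string with point sensors have not been found.

In contrast to these works, we give matching necessary and sufficient conditions under time-varying uncertainty, with necessity holding for every well-posed causal law.
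For a string with fixed ends, known constant wave speed and a fixed ratio of the damping bounds, the contributions are the following:
\begin{enumerate}
\item[(i)] for every placement and every $\beta\le\pi/l$, the largest tolerable $\mu$ is found up to factors independent of $\beta$. At $\beta=0$ this gives a necessary and sufficient Diophantine condition for robust stabilization in the $L_2$ sense;
\item[(ii)] a decentralized law with point forces is shown to handle any $\mu$ and all $\beta\ge0$ with $O(1+l\sqrt\mu)$ sensors. Without disturbances the energy tends to zero, exponentially if $\beta>0$;
\item[(iii)] for $\beta\le\sqrt\mu$, no law can use a smaller order of sensors. On an equidistant grid every law needs at least order $l\mu/\beta$ sensors as $\beta\to0$.
\end{enumerate}

Section~\ref{SecP} states the problem and Section~\ref{SecC} introduces two control laws.
Results (i)--(iii) are proved in Sections~\ref{SecA}--\ref{SecN}.
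Section~\ref{SecW} treats existence and uniqueness of solutions, Section~\ref{SecE} gives examples, and Section~\ref{SecEnd} concludes.

\textit{Notation}.
The norm and the inner product of $L_2(0,l)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|g\|_{s,T}^2=\int_s^T\|g(\cdot,t)\|^2dt$.
The Sobolev spaces $H^1$, $H_0^1$, $H^2$ have their usual meaning, and $\delta_j$ is the Dirac measure at the point $x_j$.
Positive constants $c$, $C$ may change from line to line.
A number $\xi$ is \emph{badly approximable} if $\inf_{k\ge1}k\dist(k\xi,\mathbb Z)>0$.
Such numbers form a null set that contains all quadratic irrationals \cite{Schmidt80}.

\section{Problem formulation}\label{SecP}

\subsection{Model}

The string is described by
\begin{equation}\label{plant}
z_{tt}=z_{xx}+\phi(z,x,t)z-b(z,x,t)z_t+u+f,\quad x\in(0,l),\qquad z(0,t)=z(l,t)=0.
\end{equation}
Here $u$ is the control and $f$ is a disturbance with $\|f\|_{0,T}<\infty$ for all $T$.
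The initial state belongs to $H_0^1\times L_2$, and the energy is $E(t)=\|z_t\|^2+\|z_x\|^2$.
A \emph{plant} is a pair of unknown functions $\phi$, $b$ of class $\mathcal C^1$ such that
\begin{equation}\label{class}
|\phi|\le\mu,\qquad \beta\le b\le R\beta,
\end{equation}
where $\mu>0$, $\beta\ge0$ and $R\ge1$ are known.
For $\beta=0$ the string is undamped and one can take $R=1$.
Dividing $x$ and $t$ by $h$ changes $(l,\mu,\beta)$ into $(l/h,\mu h^2,\beta h)$; we use this to normalize one parameter.

\begin{remark}\label{RemModel}
Equation \eqref{plant} is the hyperbolic model of \cite{FG20} with $a_1=1$, $a_2=0$ and Dirichlet conditions, except that $\beta=0$ is allowed.
In the notation of \cite[Theorem 2]{FG20}, the diagonal entries of the matrix inequality give $K>\mu$, $4\Delta^2K\le\pi^2p\bar R$ and $p+K\bar R\le4\beta$.
Hence the sampling step there satisfies $\Delta<\pi\beta/\mu$.
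\end{remark}

\subsection{Objective}

Let $N\ge1$ and
\[
0=x_0<x_1<\dots<x_N<x_{N+1}=l,\qquad \Delta_j=x_{j+1}-x_j,\quad j=0,\dots,N.
\]
The measured signals are $y_j(t)=z(x_j,t)$, $j=1,\dots,N$.
They belong to $H^1_{\rm loc}$ (Section~\ref{SecW}).
The control has the form $u=u_0(x,t)+\sum_ju_j(t)\delta_j$ with locally square integrable $u_0,u_1,\dots,u_N$.

A control law is \emph{admissible} if $u$ on $[0,T]$ is determined by $y$ on $[0,T]$, and if for every plant, initial state and disturbance the closed loop has exactly one finite-energy solution on each $[0,T]$.
It may be nonlinear, time-varying or adaptive.
It is \emph{stabilizing} if, with one constant $C$ for all plants,
\begin{equation}\label{goal}
\|z\|_{0,\infty}^2\le C\big(E(0)+\|f\|_{0,\infty}^2\big).
\end{equation}
The negative results will give more than the failure of \eqref{goal}.
We say that a law \emph{diverges} if, for $f=0$ and some plant and initial state, $\int_0^\infty e^{-\alpha t}\|z\|^2dt=\infty$ with some $\alpha>0$.

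The \emph{margin} $\mu^*$ of a placement is the supremum of those $\mu$ for which a stabilizing admissible law exists; it is $0$ if there are none.
For given $\mu$, let $N^*$ be the least $N\ge1$ for which some placement has such a law.
The goal is to find $\mu^*$ and $N^*$ up to factors independent of $\beta$.

\section{Control law design}\label{SecC}

\subsection{A filter law for arbitrary sensors}

Let $l=\pi$. The size of the $k$th mode at the sensors is
\[
\eta_k=\Big(\frac1N\sum_{j=1}^N\sin^2kx_j\Big)^{1/2}\in[0,1].
\]
For $q=(q_1,\dots,q_N)$ with $q_j\in L_2(0,2\pi)$ put
\[
\mathcal F[q](x)=\sum_{k:\,\eta_k>0}\frac{\sin kx}{N\eta_k}\sum_{j=1}^Nq_{jk}\sin kx_j,\qquad
q_{jk}=\frac1\pi\int_0^{2\pi}q_j(s)\cos ks\,ds .
\]
The first law is $u=0$ for $t<2\pi$ and
\begin{equation}\label{filter}
u(\cdot,t)=-K\mathcal F[\dot y(t-\cdot)],\quad t\ge2\pi,\qquad K=\frac1{8\pi R}.
\end{equation}
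It damps the $k$th mode in proportion to $\eta_k$.
This choice cancels the small denominators that arise when the mode is recovered from the measurements, so the force stays in $L_2$.

\subsection{A decentralized law}

Fix a \emph{pattern} $0<\theta_1<\dots<\theta_m<1$ and split $[0,l]$ into $n$ blocks of length $h=l/n$.
Put sensors at the junctions of the blocks and at the points $(i+\theta_p)h$, $0\le i<n$, $1\le p\le m$.
Thus $N=n(m+1)-1$, and the case $n=1$ includes every placement.
The second law is
\begin{equation}\label{pd}
u=-\sum_{j=1}^N\big(h^{-1}y_j+\dot y_j\big)\delta_j .
\end{equation}
It acts as a spring and a damper at each sensor.
We say that the pattern has \emph{exponent} $\nu>0$ if, for some $c_*>0$,
\begin{equation}\label{dioph}
\max_p|\sin\pi k\theta_p|\ge c_*k^{-\nu},\qquad k=1,2,\dots
\end{equation}

\textit{Example 1.}
The pattern $\theta_p=a^p-1$, $a=2^{1/(m+1)}$, has exponent $1/m$.
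We recall the classical argument \cite{Schmidt80}.
Let $k_p$ be the integer nearest to $ka^p$, $p=0,\dots,m$, and let $\epsilon=\max_p|ka^p-k_p|$.
The algebraic integer $\sum_pk_pa^{m-p}$ is positive and is $O(k)$.
Its other $m$ conjugates are obtained by replacing $a$ with $\zeta a$, where $\zeta^{m+1}=1$, $\zeta\ne1$.
They are $O(\epsilon)$ because $\sum_p\zeta^{m-p}=0$.
The product of all conjugates is a nonzero integer, so $k\epsilon^m\ge c$, which gives \eqref{dioph}.

\section{Main result for an arbitrary placement}\label{SecA}

\begin{theorem}\label{Th1}
Let $l=\pi$, $0\le\beta\le1$, $d=\min_j\Delta_j$ and
$\kappa=\inf_{k\ge1}k(\beta+\eta_k)$. Then
\begin{equation}\label{margin}
\frac{\kappa}{80\pi R^2}\le\mu^*\le3\sqrt N\Big(\frac\pi d\Big)^3\kappa .
\end{equation}
If $\mu$ exceeds the right-hand side, every admissible law diverges.
If $\mu$ is less than the left-hand side, the law \eqref{filter} is stabilizing.
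In that case, for $f=0$, we have $\|z(\cdot,t)\|\to0$, and $E(t)$ decays exponentially if $\beta>0$.
\end{theorem}

Since $N<\pi/d$, the factors in \eqref{margin} are controlled by $R$ and $d$ alone.

\begin{corollary}\label{Cor}
Let $\beta=0$.
\begin{enumerate}
\item[(a)] For $N=1$, $\mu^*>0$ if and only if $x_1/l$ is badly approximable.
\item[(b)] For $N\ge2$, $\mu^*>0$ for almost every placement.
\item[(c)] If all $x_j/l$ are rational, then $\mu^*=0$, however large $N$ is.
\end{enumerate}
\end{corollary}

The proofs rest on four lemmas.
The first holds for any $l$ and $\beta$, and constructs a growing solution that vanishes at all sensors.
Its time factor is of the type introduced by von Neumann and Wigner \cite{NW29}.

\begin{lemma}\label{LemHidden}
Let $\Lambda_j=\{(\pi i/\Delta_j)^2:i=1,2,\dots\}$. If
\[
\mu>\max_{0\le j\le N}\dist(\omega^2,\Lambda_j)+2\beta\omega+\beta^2
\]
for some $\omega>0$, then every admissible law diverges.
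\end{lemma}

\begin{IEEEproof}
Choose $\rho>\max_j\dist(\omega^2,\Lambda_j)$ with $\rho+2\beta\omega+\beta^2<\mu$.
For the interval $(x_j,x_{j+1})$ take $i$ with $|(\pi i/\Delta_j)^2-\omega^2|<\rho$, and a smooth function $0\le\chi\le1$ with compact support in this interval.
By the min-max principle, the $i$th Dirichlet eigenvalue of $-\partial_x^2-s\chi$ depends continuously on $s\chi\in L_1$.
If $\chi$ is close to $1$ in $L_1$, its values at $s=\pm\rho$ lie on opposite sides of $\omega^2$.
So it equals $\omega^2$ for some $|s|\le\rho$.

Joining these potentials, we obtain a smooth $q(x)$, $|q|\le\rho$, such that $\omega^2$ is a Dirichlet eigenvalue of $-\partial_x^2-q$ on every sampling interval.
The solution of
\[
-v''-qv=\omega^2v,\qquad v(0)=0,\quad v'(0)=1,
\]
therefore vanishes successively at $x_1,\dots,x_{N+1}$.

For $\alpha>\beta/2$ put
\[
\Theta(t)=\exp\Big(-\frac{\beta t}2+2\alpha\int_0^t\cos^2\omega s\,ds\Big)\cos\omega t .
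\]
Differentiation gives $\ddot\Theta+\beta\dot\Theta+\omega^2\Theta=p\,\Theta$, where
\[
p(t)=4\alpha^2\cos^4\omega t-4\alpha\omega\sin2\omega t-\beta^2/4 .
\]
Since $|p|\le4\alpha\omega+4\alpha^2$, we have $|p|+|q|\le\mu$ when $\alpha$ is close to $\beta/2$.
The function $w=\Theta(t)v(x)$ solves \eqref{plant} with $u=f=0$ for the linear plant $\phi=p(t)+q(x)$, $b=\beta$.
It vanishes at the sensors, and its amplitude grows like $e^{(\alpha-\beta/2)t}$.
If $z$ is a closed-loop solution for this plant, then so is $z+w$, with the same control.
At least one of the two has $\int_0^\infty e^{-(2\alpha-\beta)t}\|\cdot\|^2dt=\infty$.
\end{IEEEproof}

Let $D$ be the nonnegative operator on $L_2(0,\pi)$ defined by $D\sin kx=\eta_k\sin kx$.

\begin{lemma}\label{LemFilter}
Let $z$ be a finite-energy solution of $z_{tt}-z_{xx}=G$ on $(0,\pi)$ with fixed ends, where $G$ is locally square integrable. Then for $t\ge2\pi$
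\[
\big\|\mathcal F[\dot y(t-\cdot)]-Dz_t(\cdot,t)\big\|\le\int_{t-2\pi}^t\|G(\cdot,s)\|\,ds .
\]
\end{lemma}

\begin{IEEEproof}
The Cauchy--Schwarz and Bessel inequalities give
\begin{equation}\label{Fnorm}
\|\mathcal F[q]\|^2\le\frac\pi{2N}\sum_{j,k}q_{jk}^2\le\frac12\max_j\|q_j\|^2_{L_2(0,2\pi)} .
\end{equation}
Write $z=\sum_kz_k(t)\sin kx$.
Let $v$ be the free wave with the same state as $z$ at time $t$. Then
\[
v_t(x_j,t-s)=\sum_k\big(\dot z_k(t)\cos ks+kz_k(t)\sin ks\big)\sin kx_j .
\]
For these signals $q_{jk}=\dot z_k(t)\sin kx_j$, so $\mathcal F$ maps them to $Dz_t(\cdot,t)$.

It remains to estimate the contribution of $w=z-v$.
A free wave that starts with zero displacement and velocity $g=\sum_kg_k\sin kx$ has velocity $\sum_kg_k\sin kx_j\cos ks$ at $x_j$.
The $L_2$ norm of this signal over a period is at most $\sqrt2\|g\|$.
By Duhamel's formula and Minkowski's inequality,
\begin{equation}\label{trace}
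\|w_t(x_j,\cdot)\|_{L_2(I)}\le\sqrt2\int_I\|w_{tt}-w_{xx}\|\,ds
\end{equation}
whenever $w$ has zero state at one end of a time interval $I$ of length at most $2\pi$.
Combining \eqref{trace} with \eqref{Fnorm} proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{LemOsc}
Let $\ddot\xi+\gamma\dot\xi+k^2\xi=F$ on $[s,T]$, where $0<\gamma\le2$ and $k\ge1$.
Put $W=\dot\xi^2+k^2\xi^2$ and $B=\int_s^TF^2dt+2W(s)$. Then
\[
\gamma W(T)+\gamma^2\int_s^T\dot\xi^2dt\le B,\qquad
\gamma^2k^2\int_s^T\xi^2dt\le25B .
\]
\end{lemma}

\begin{IEEEproof}
The first bound follows from $\gamma\dot W+2\gamma^2\dot\xi^2=2\gamma F\dot\xi\le F^2+\gamma^2\dot\xi^2$.
Denote the left-hand side of the second by $X^2$.
Multiplying the equation by $\gamma^2\xi$, we get
\[
X^2=\gamma^2\int_s^T\dot\xi^2dt-\gamma^2\big[\xi\dot\xi\big]_s^T+\gamma^2\int_s^T(F-\gamma\dot\xi)\xi\,dt\le3B+4\sqrt B\,X ,
\]
where we used $\gamma^2|\xi\dot\xi|\le\gamma W$. Hence $X\le5\sqrt B$.
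\end{IEEEproof}

The last lemma is a standard argument of Datko \cite{Datko72}.

\begin{lemma}\label{LemDatko}
Let $V\ge0$ be continuous on a half-line and satisfy $V(t)\le MV(s)$ and $\int_s^tV\le MV(s)$ for all $s\le t$.
Then $V(t)\le2Me^{-\alpha(t-s)}V(s)$ with $\alpha=(\ln2)/(2M^2)$.
\end{lemma}

\begin{IEEEproof}
We have $(t-s)V(t)\le M\int_s^tV\le M^2V(s)$.
So $V$ is at least halved over every interval of length $2M^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Th1}]
\emph{Upper bound.}
We claim that
\begin{equation}\label{dist}
\dist(k^2,\Lambda_j)\le\tfrac32(\pi/\Delta_j)^3\,k|\sin k\Delta_j| .
\end{equation}
If $k\Delta_j>\pi/2$, let $\pi i$ be the multiple of $\pi$ nearest to $k\Delta_j$.
Then $i\ge1$, $\pi i\le2k\Delta_j$ and $|k\Delta_j-\pi i|\le\frac\pi2|\sin k\Delta_j|$.
So the distance is at most $\frac32(\pi/\Delta_j)k|\sin k\Delta_j|$, and $\pi/\Delta_j\ge1$.
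If $k\Delta_j\le\pi/2$, the distance is at most $(\pi/\Delta_j)^2$, while $k\sin k\Delta_j\ge2\Delta_j/\pi$.
This proves \eqref{dist}.

Next, $|\sin k\Delta_j|\le|\sin kx_j|+|\sin kx_{j+1}|\le2\sqrt N\eta_k$ and $2\beta k+\beta^2\le3\beta k$.
By Lemma~\ref{LemHidden} with $\omega=k$, every law diverges as soon as $\mu>3\sqrt N(\pi/d)^3k(\beta+\eta_k)$ for some $k$.

\emph{Lower bound.}
Let $80\pi R^2\mu<\kappa$ and let $z$ solve \eqref{plant}, \eqref{filter}.
Put $g=\phi z+f$ and $G=z_{tt}-z_{xx}$, with $G=0$ for $t<0$.
Define $r$ and $V$ by
\[
u=-KDz_t+Kr,\qquad V(t)=E(t)+\|G\|^2_{t-2\pi,t}.
\]
Fix $0\le s<T$ and set $e=V(s)^{1/2}$.
The constants below do not depend on $s$, $T$ or the plant.

For $t\ge2\pi$, Lemma~\ref{LemFilter} gives $\|r(\cdot,t)\|\le\int_{t-2\pi}^t\|G\|$.
For $s\le t<2\pi$ we have $r=Dz_t$, so $\|r(\cdot,t)\|\le e+\int_s^t\|G\|$.
By Young's convolution inequality,
\begin{equation}\label{r}
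\|r\|_{s,T}\le2\pi\|G\|_{s,T}+Ce .
\end{equation}
Since $D\ge0$, we have $\frac12\dot E+\beta\|z_t\|^2\le\langle g+Kr,z_t\rangle$.
Integration gives $\beta\|z_t\|_{s,T}\le\|g+Kr\|_{s,T}+e$.
Hence the function $F=g+Kr-(b-\beta)z_t$ satisfies
\begin{equation}\label{F}
\|F\|_{s,T}\le R\|g\|_{s,T}+RK\|r\|_{s,T}+Ce .
\end{equation}

The closed loop can be written as $G=F-(\beta+KD)z_t$. In sine coefficients,
\[
\ddot z_k+\gamma_k\dot z_k+k^2z_k=F_k,\qquad \gamma_k=\beta+K\eta_k\le2,\qquad k\gamma_k\ge K\kappa .
\]
Apply Lemma~\ref{LemOsc} to each mode and sum over $k$. This gives
\begin{equation}\label{Gz}
\|G\|_{s,T}\le2\|F\|_{s,T}+Ce,\qquad K\kappa\|z\|_{s,T}\le5\|F\|_{s,T}+Ce .
\end{equation}
Since $4\pi RK=1/2$, inequalities \eqref{r}--\eqref{Gz} yield $\|F\|_{s,T}\le2R\|g\|_{s,T}+Ce$, and then
\[
\kappa\|z\|_{s,T}\le80\pi R^2\big(\mu\|z\|_{s,T}+\|f\|_{s,T}\big)+Ce .
\]
The term with $\mu$ is absorbed on the left.
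Taking $s=0$ and $T\to\infty$, we obtain \eqref{goal}.

\emph{Decay.}
Let $f=0$. Then the norms $\|\cdot\|_{s,T}$ of $z$, $F$ and $G$ are at most $Ce$.
Lemma~\ref{LemOsc} on $[0,\infty)$ gives $z_k^2(t)\le B_k/(K\kappa)$ with $\sum_kB_k<\infty$.
It also gives $z_k,\dot z_k\in L_2(0,\infty)$, so $z_k(t)\to0$.
By dominated convergence, $\|z(\cdot,t)\|\to0$.
If $\beta>0$, then $\gamma_k\ge\beta$ and the same lemma gives $E(T)+\int_s^TE\le Ce^2$.
Hence $V(T)+\int_s^TV\le CV(s)$, and Lemma~\ref{LemDatko} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{Cor}]
Normalize $l=\pi$. By Theorem~\ref{Th1}, $\mu^*>0$ exactly when $\inf_kk\eta_k>0$.
Part (a) follows from $2\dist(\xi,\mathbb Z)\le|\sin\pi\xi|\le\pi\dist(\xi,\mathbb Z)$.
In (c) some $\eta_k$ is zero.
For (b), the placements with $k\eta_k\le1$ have measure $O(k^{-N})$.
By the Borel--Cantelli lemma, almost every placement has $k\eta_k>1$ for all large $k$.
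Almost every placement also has $\eta_k>0$ for all $k$.
\end{IEEEproof}

\section{Main result for the decentralized law}\label{SecS}

\begin{theorem}\label{Th2}
Let the pattern have exponent $\nu\le1/2$.
There is $c_0>0$, depending only on the pattern and on $\nu$, such that the following hold for all $l$, $n$ and $\beta\ge0$ whenever
\begin{equation}\label{hcond}
\mu h^2\sqrt R\le c_0 .
\end{equation}
\begin{enumerate}
\item[(a)] The law \eqref{pd} is stabilizing.
\item[(b)] If $\beta>0$, then $E(t)\le Ce^{-\alpha t}E(0)+C\bar f^2$, where $\bar f=\sup_t\|f(\cdot,t)\|$.
\item[(c)] If $\beta=0$ and $\nu<1/2$, then
\[
\|z(\cdot,t)\|\le C(1+t)^{-1/(2\nu)}E(0)^{1/2}+C\bar f .
\]
If in addition $f=0$, then $E(t)\le CE(0)$ and $E(t)\to0$.
\end{enumerate}
The constants $C,\alpha>0$ do not depend on the plant, the initial state or $f$.
\end{theorem}

We normalize $h=1$, so that $l=n$.
Equip the complex space $\mathcal H=H_0^1\times L_2$ with the norm
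\[
\|(v,w)\|_{\mathcal H}^2=\|v'\|^2+\sum_j|v(x_j)|^2+\|w\|^2 .
\]
The map $\Pi(v,w)=v$ from $\mathcal H$ to $L_2$ has norm at most $\sqrt2$, because every block starts at a sensor or at the fixed end.
Define
\[
\mathcal A(v,w)=\Big(w,\;v''-\sum_j\big(v(x_j)+w(x_j)\big)\delta_j\Big)
\]
on the pairs $v,w\in H_0^1$ for which the second component belongs to $L_2$.
With $Z=(z,z_t)$ and $g=\phi z+f$, the closed loop is
\begin{equation}\label{abstract}
\dot Z=\mathcal AZ+(0,\,g-bz_t).
\end{equation}

The proof needs one lemma.
Bounds of this kind are known for a single damper \cite[Section 6.2]{CPSST}.
Here the constant must not depend on the number of blocks.

\begin{lemma}\label{LemRes}
The operator $\mathcal A$ generates a contraction semigroup $S(t)$ and has no spectrum on the imaginary axis. With $C$ independent of $n$,
\begin{equation}\label{res}
\|(i\omega-\mathcal A)^{-1}\|\le C(1+|\omega|)^{2\nu},\qquad
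\|\Pi(\sigma+i\omega-\mathcal A)^{-1}\|\le C
\end{equation}
for all $\omega\in\mathbb R$ and $\sigma\ge0$.
\end{lemma}

\begin{IEEEproof}
For $Y=(v,w)$ in the domain, $\operatorname{Re}\langle\mathcal AY,Y\rangle_{\mathcal H}=-\sum_j|w(x_j)|^2$.
The equation $(i\omega-\mathcal A)Y=P=(p,q)$ reads
\begin{equation}\label{reseq}
i\omega v-w=p,\qquad i\omega w-v''+\sum_j\big(v(x_j)+w(x_j)\big)\delta_j=q,
\end{equation}
and it implies
\begin{equation}\label{diss}
\sum_j|w(x_j)|^2\le\|P\|_{\mathcal H}\|Y\|_{\mathcal H}.
\end{equation}

For $\omega=0$ we have $w=-p$, and the Lax--Milgram theorem gives a unique $v$, with
\[
\|v'\|^2+\sum_j|v(x_j)|^2=\langle q,v\rangle+\sum_jp(x_j)\overline{v(x_j)} .
\]
Thus $\|\mathcal A^{-1}\|$ is bounded by an absolute constant.
The Lumer--Phillips theorem gives the semigroup.
A Neumann series bounds the resolvent for $|\omega|\le\omega_0$, where $\omega_0>0$ is absolute.
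On the domain $v$ is piecewise $H^2$ and $w\in H^1_0$, so $\mathcal A^{-1}$ is compact.
It therefore suffices to prove an a priori bound for $|\omega|\ge\omega_0$.

Put $a_\pm=w\pm v'$. By \eqref{reseq}, between sensors
\[
a_\pm'=\pm i\omega a_\pm-(p'\pm q).
\]
At $x_j$ the function $a_\pm$ jumps by $\pm(v(x_j)+w(x_j))$, and
\begin{equation}\label{vj}
|v(x_j)|\le\big(|w(x_j)|+|p(x_j)|\big)/\omega_0 .
\end{equation}
Fix a block $I$, translate it to $[0,1]$, and set
\[
\epsilon_I^2=\sum_{x_j\in I}\big(|w(x_j)|^2+|p(x_j)|^2\big)+\int_I\big(|p'|^2+|q|^2\big)dx .
\]
The total variation of $e^{\mp i\omega x}a_\pm$ on $(0,1)$ is $O(\epsilon_I)$.
Hence $a_\pm(x)=A_\pm e^{\pm i\omega x}+O(\epsilon_I)$ with constants $A_\pm$.
The sum $a_++a_-=2w$ is $O(\epsilon_I)$ at $0,\theta_1,\dots,\theta_m,1$.
The point $0$ gives $A_-=-A_++O(\epsilon_I)$.
Each remaining point $\theta$ then gives $A_+\sin\omega\theta=O(\epsilon_I)$. Therefore
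\begin{equation}\label{block}
\rho\sup_I|a_\pm|\le C\epsilon_I,\qquad
\rho=\max\{|\sin\omega|,|\sin\omega\theta_1|,\dots,|\sin\omega\theta_m|\}.
\end{equation}

Let $\pi k$ be the multiple of $\pi$ nearest to $|\omega|$, so that $||\omega|-\pi k|\le2\rho$.
If $k=0$, then $\rho\ge\omega_0/2$.
If $k\ge1$, then \eqref{dioph} gives $3\rho\ge c_*k^{-\nu}$.
In both cases $\rho\ge c(1+|\omega|)^{-\nu}$.
Square \eqref{block}, sum over the blocks, and use \eqref{diss} and \eqref{vj}:
\[
\rho^2\|Y\|_{\mathcal H}^2\le C\big(\|P\|_{\mathcal H}\|Y\|_{\mathcal H}+\|P\|_{\mathcal H}^2\big).
\]
So $\|Y\|_{\mathcal H}\le C\rho^{-2}\|P\|_{\mathcal H}$, which is the first bound in \eqref{res}.

Since $v=(w+p)/(i\omega)$ and $2\nu\le1$, the second bound holds for $\sigma=0$.
For $\sigma>0$ it follows from
\[
(\sigma+i\omega-\mathcal A)^{-1}=(i\omega-\mathcal A)^{-1}\big[1-\sigma(\sigma+i\omega-\mathcal A)^{-1}\big],
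\]
where the bracket has norm at most $2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Th2}]
Put $V(t)=\|Z(t)\|_{\mathcal H}^2$, which is equivalent to $E(t)$, and $e=V(0)^{1/2}$.
The constants $C_1,C_2,C_3$ depend only on the pattern and on $\nu$.

(a) By \eqref{res} and Plancherel's theorem with $\sigma\downarrow0$, the solution of $\dot Y=\mathcal AY+P$, $Y(0)=0$, satisfies $\|\Pi Y\|_{0,T}\le C\|P\|_{L_2(0,T;\mathcal H)}$.
This applies in particular to $Y=(1-e^{-t})S(t)Z(0)$, for which $P=e^{-t}S(t)Z(0)$.
Consequently \eqref{abstract} gives
\begin{equation}\label{gain}
\|z\|_{0,T}\le C_1\big(e+\|g\|_{0,T}+\|bz_t\|_{0,T}\big).
\end{equation}
For $\beta>0$, the inequalities $\dot V+2\langle bz_t,z_t\rangle\le2\langle g,z_t\rangle\le\|g\|^2/\beta+\langle bz_t,z_t\rangle$ yield
\begin{equation}\label{energy}
V(T)+\int_0^T\langle bz_t,z_t\rangle\,dt\le e^2+\|g\|_{0,T}^2/\beta .
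\end{equation}
Hence $\|bz_t\|_{0,T}^2\le R(\beta e^2+\|g\|_{0,T}^2)$, and this is trivially true for $\beta=0$.
Substitution into \eqref{gain} gives
\[
\|z\|_{0,T}\le Ce+2C_1\sqrt R\big(\mu\|z\|_{0,T}+\|f\|_{0,T}\big).
\]
Thus \eqref{goal} holds if $c_0\le1/(4C_1)$.

(b) Evaluate $\phi$ and $b$ along the given solution, and regard \eqref{abstract} as a linear equation with these coefficients.
The estimates of part (a) use only \eqref{class}, so they apply to this linear equation.
For its solutions with $f=0$, part (a) and \eqref{energy} bound $\|z\|_{0,T}^2$, $\|z_t\|_{0,T}^2$ and $V(T)$ by $Ce^2$.
Multiplying the equation by $z$, we get
\[
\int_0^T\Big(\|z_x\|^2+\sum_jy_j^2\Big)dt
=\|z_t\|_{0,T}^2-\Big[\langle z,z_t\rangle+\frac12\sum_jy_j^2\Big]_0^T+\int_0^T\langle g-bz_t,z\rangle\,dt\le Ce^2 .
\]
The same bounds hold from any initial time.
By Lemma~\ref{LemDatko} the linear equation is uniformly exponentially stable, and Duhamel's formula gives (b).

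(c) We use the theorem of Borichev and Tomilov \cite[Theorem 2.4]{BT10}.
It states that if $\mathcal A$ generates a bounded $C_0$-semigroup $S$ on a Hilbert space, has no imaginary spectrum, and $\|(i\omega-\mathcal A)^{-1}\|=O(|\omega|^a)$ as $|\omega|\to\infty$, then $\|S(t)\mathcal A^{-1}\|=O(t^{-1/a})$.
We apply it to the orthogonal sum of our semigroups over all $n\ge1$, which makes the constant independent of $n$.
Put $\lambda=1/(2\nu)>1$. Since $\|\Pi\mathcal AY\|\le\|Y\|_{\mathcal H}$,
\[
\|\Pi S(t)\|\le\|S(t)\mathcal A^{-1}\|\le C_2(1+t)^{-\lambda}.
\]
Therefore
\[
\|z(\cdot,t)\|\le C_2(1+t)^{-\lambda}e+C_2\int_0^t(1+t-s)^{-\lambda}\big(\mu\|z(\cdot,s)\|+\bar f\big)ds .
\]
Let $\psi(t)=(1+t)^{-\lambda}e+\bar f$, which we may assume to be positive.
Because $\lambda>1$, we have $\int_0^t(1+t-s)^{-\lambda}\psi(s)\,ds\le C_3\psi(t)$.
So $M=\sup_{[0,T]}\|z\|/\psi$ satisfies $M\le C_2+C_2C_3(\mu M+1)$.
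If also $c_0\le1/(2C_2C_3)$, this bounds $M$ independently of $T$.

For $f=0$ it follows that $\int_0^\infty\|g\|\,dt\le Ce$, and so $V(t)\le Ce^2$.
Moreover, $S(t)\to0$ strongly, since $S$ is bounded and $\mathcal A^{-1}$ has dense range.
Dominated convergence in Duhamel's formula gives $V(t)\to0$.
\end{IEEEproof}

\begin{remark}
The exponent $1/2$ is sharp for \eqref{pd}.
Let $n=l=1$ and $\phi=b=0$, and suppose that \eqref{goal} holds.
Then the transfer function from $f$ to $z$ is bounded in the right half-plane.
So for $s=\sigma+i\pi k$, $\sigma>0$, the solution $v\in H_0^1$ of
\[
s^2v-v''+(1+s)\sum_pv(\theta_p)\delta_p=\sin\pi kx
\]
has $\|v\|\le C$.
Multiplying by $\bar v$ and taking imaginary parts gives $k\sum_p|v(\theta_p)|^2\le C$.
Multiplying by $\sin\pi kx$ and letting $\sigma\to0$ then gives $\frac12\le Ck^{1/2}\max_p|\sin\pi k\theta_p|$.
By Dirichlet's approximation theorem this is impossible for one sensor, although one sensor can suffice for the law \eqref{filter}.
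\end{remark}

\section{Main result for the number of sensors}\label{SecN}

\begin{theorem}\label{Th3}
There are absolute constants $c_1,c_2>0$ such that, for $0\le\beta\le\sqrt\mu$,
\begin{equation}\label{count}
c_1\big(1+l\sqrt\mu\big)\le N^*\le c_2\big(1+R^{1/4}l\sqrt\mu\big).
\end{equation}
The upper bound is attained by \eqref{pd}, with positions and gains independent of $\beta$, and the conclusions of Theorem~\ref{Th2} hold with $\nu=1/3$.
If instead all sensors lie on the grid $(l/M)\mathbb Z$ for an integer $M$, then every admissible law diverges unless
\begin{equation}\label{grid}
2\pi\beta M\ge l(\mu-\beta^2).
\end{equation}
\end{theorem}

Lemma~\ref{LemHidden} does not give the lower bound in \eqref{count}, because it only applies to solutions that vanish at every sensor, and closely spaced sensors can exclude these.
We use finite propagation speed instead, and construct the plant step by step against the given law, in the spirit of \cite{XG00}.

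\begin{lemma}\label{LemGap}
There is an absolute constant $C_0$ such that, if $\beta\le\sqrt\mu$ and $\Delta_j\sqrt\mu\ge C_0$ for some $j$, then every admissible law diverges.
\end{lemma}

\begin{IEEEproof}
Normalize $\mu=1$, take $b=\beta\le1$ and $f=0$, and move the origin to the midpoint of the long interval.
The fundamental solution of $\partial_t^2+\beta\partial_t-\partial_x^2$ vanishes for $|x|>t$, and
\[
\Phi(x,t)=\tfrac12e^{-\beta t/2}I_0\Big(\tfrac\beta2\sqrt{t^2-x^2}\Big),\qquad|x|\le t .
\]
The modified Bessel function satisfies $ce^s(1+s)^{-1/2}\le I_0(s)\le e^s$.
Hence $0\le\Phi\le1/2$ and, with an absolute $c_3>0$,
\begin{equation}\label{kernel}
\Phi(x,t)\ge c_3\tau^{-1/2}\quad\text{for }|x|\le1\le t\le2\tau,\quad\tau\ge4 .
\end{equation}
Fix $\tau\ge4$ with $c_3\sqrt\tau\ge16$ and put $C_0=4\tau+3$.
Then $[-1-2\tau,1+2\tau]$ contains no sensor and no end of the string.

\emph{A family of plants.}
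Let
\[
Q_i=[-\tfrac12,\tfrac12]\times[(i+\tfrac14)\tau,(i+\tfrac34)\tau],\qquad i=0,1,\dots
\]
Choose a smooth $0\le\chi(x,t)\le1$ that equals $1$ on every $Q_i$ and vanishes for $|x|\ge1$ and for $t$ near $\tau\mathbb Z$.
Any signs $s_i=\pm1$ define a smooth plant by
\[
\phi=s_i\,\chi(x,t)\tanh z,\qquad i\tau\le t\le(i+1)\tau .
\]
The resulting force is $s_i\chi\psi(z)$, where $\psi(z)=z\tanh z$ satisfies $\max\{0,|z|-1\}\le\psi(z)\le|z|$.

\emph{One stage.}
Suppose that the initial state and $s_0,\dots,s_{i-1}$ are fixed.
Let $z^+$ be the closed-loop solution on $[0,(i+2)\tau]$ for $s_i=s_{i+1}=1$.
Let $z^-$ be the solution for $s_i=s_{i+1}=-1$ driven by the \emph{same control signal}.
The difference $w=z^+-z^-$ is zero up to time $i\tau$, and afterwards
\begin{equation}\label{diff}
w_{tt}+\beta w_t-w_{xx}=\chi\big(\psi(z^+)+\psi(z^-)\big)\ge0 .
\end{equation}
So $w$ is the convolution of this force with $\Phi$, and it is supported in $|x|\le1+2\tau$.
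The measurements of $z^+$ and $z^-$ coincide.
By causality and uniqueness, $z^-$ is the closed-loop solution for its plant.

Put $J_i=\iint_{Q_i}(|z^+|+|z^-|)\,dx\,dt$ and suppose that $J_i\ge2\tau$.
Each $Q_i$ has area $\tau/2$, so \eqref{kernel} and \eqref{diff} give
\[
\iint_{Q_{i+1}}w\,dx\,dt\ge\tfrac12c_3\sqrt\tau\,(J_i-\tau)\ge4J_i .
\]
Hence one of $|z^+|$, $|z^-|$ has integral at least $2J_i$ over $Q_{i+1}$.
Fix $s_i$ to be the corresponding sign.
On $[0,(i+2)\tau]$ this solution coincides with one of the two solutions of the next stage.
Therefore $J_{i+1}\ge2J_i$.

\emph{The initial state.}
Compare two solutions on $[0,\tau]$.
The first has $s_0=1$, zero initial displacement, and initial velocity equal to $A>0$ on $[-\frac12,\frac12]$ and to $0$ elsewhere.
The second has $s_0=-1$ and zero initial state.
As above, they have the same control, and their difference is at least $c_3A\tau^{-1/2}$ on $Q_0$.
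For large $A$, one of these two initial states therefore gives $J_0\ge2\tau$.
Induction defines all signs, and $J_i\ge2^{i+1}\tau$.

\emph{Growth.}
Let $z$ be the closed-loop solution for the resulting plant.
On $[i\tau,(i+1)\tau]$ it equals one of the solutions $z^\pm$ of stage $i$.
The force in \eqref{diff} is then at most $2|z|+|w|$, so
\[
\|w(\cdot,t)\|\le\tau\int_{i\tau}^t\big(2\|z\|+\|w\|\big)ds .
\]
Gronwall's inequality gives $J_i\le C\|z\|_{i\tau,(i+1)\tau}$ with $C$ independent of $i$.
Thus $\|z\|^2_{i\tau,(i+1)\tau}\ge c\,4^i$, and $\int_0^\infty e^{-t/\tau}\|z\|^2dt=\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Th3}]
By Lemma~\ref{LemGap}, a stabilizing law requires $l\sqrt\mu<C_0(N+1)$.
Since $N\ge1$, this gives the lower bound in \eqref{count}.
For the upper bound take Example 1 with $m=3$, and take $n=\lceil R^{1/4}l\sqrt{\mu/c_0}\,\rceil$ blocks.
Then \eqref{hcond} holds and $N=4n-1$.
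Finally, if the sensors lie on $(l/M)\mathbb Z$, then $(\pi M/l)^2$ belongs to every $\Lambda_j$.
Lemma~\ref{LemHidden} with $\omega=\pi M/l$ gives \eqref{grid}.
\end{IEEEproof}

\section{Well-posedness of the closed-loop systems}\label{SecW}

We now justify the solutions used above and check that both laws are admissible.

\subsection{A prescribed control}

By d'Alembert's formula, a point force $u_j(t)\delta_j$ produces the displacement $\frac12\int_0^{(t-|x-x_j|)_+}u_j\,ds$ together with its reflections at the ends.
Thus the linear wave equation with the forces of Section~\ref{SecP} has a unique solution that is continuous in $H_0^1\times L_2$, and $y_j\in H^1_{\rm loc}$.
Both the solution and $y_j$ depend continuously on the data.
The energy and multiplier identities used above therefore extend from smooth data by approximation.

Since $H_0^1$ embeds in $L_\infty$, the map $(z,z_t)\mapsto\phi z-bz_t$ into $L_2$ is Lipschitz on bounded sets, locally uniformly in $t$.
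By \eqref{class} it has linear growth.
The contraction principle and Gronwall's inequality give a unique global solution of \eqref{plant}.

\subsection{The law \eqref{filter}}

Suppose that the solution is known up to time $t_0$, and take $G=z_{tt}-z_{xx}$ as the unknown on a short interval $[t_0,t_1]$.
By \eqref{Fnorm} and \eqref{trace}, two choices $G$, $\tilde G$ give controls that differ at time $t$ by at most $K\int_{t_0}^t\|G-\tilde G\|$.
Hence $G\mapsto\phi z-bz_t+u+f$ is a contraction on a ball of $L_1(t_0,t_1;L_2)$.
By Lemma~\ref{LemFilter},
\[
\|G(\cdot,t)\|\le C\Big(E(0)^{1/2}+\int_0^t\|G\|\,ds\Big)+\|f(\cdot,t)\| .
\]
So the solution is global and $G$ is locally square integrable.

\subsection{The law \eqref{pd}}

Equation \eqref{abstract} is a locally Lipschitz perturbation, with linear growth, of the semigroup in Lemma~\ref{LemRes}.
It has a global mild solution.
The dissipation identity gives $\dot y_j\in L_2(0,T)$, so this solution satisfies \eqref{plant}, \eqref{pd}.
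The energy identity for the difference of two finite-energy solutions and Gronwall's inequality give uniqueness.
The same reasoning applies to the linear equation in the proof of Theorem~\ref{Th2}(b).

\section{Examples}\label{SecE}

\subsection{One sensor}

Let $l=\pi$, $R=1$ and $x_1=(\sqrt2-1)\pi\approx0.414\pi$.
If $p$ is the integer nearest to $k\sqrt2$, then $|k\sqrt2-p|\ge1/(k\sqrt2+p)\ge1/(4k)$.
So $k\eta_k\ge1/2$, and $\mu^*\ge1/(160\pi)$ for all $\beta\in[0,1]$.
At the nearby point $x_1=0.4\pi$, Lemma~\ref{LemHidden} with $\omega=5$ gives $\mu^*\le10\beta+\beta^2$.
This margin vanishes with the damping, whatever law is used.

\subsection{Accuracy of the positions}

Exact irrational positions are not needed when $0<\beta\le1$.
Let $l=\pi$ and $k\eta_k\ge\kappa_0>0$ for all $k$.
Move each sensor by at most $\beta^2/\kappa_0$, and use the new positions in \eqref{filter}.
For $k\le\kappa_0/\beta$ the number $\eta_k$ decreases by at most $\beta$.
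For larger $k$ we have $k\beta>\kappa_0$.
Hence the new placement still has $\kappa\ge\kappa_0$.

\subsection{Equidistant and nonuniform sampling}

Sensors at the midpoints of $N$ equal intervals, as in the simulations of \cite{FG20}, lie on the grid with $M=2N$.
By \eqref{grid}, every stabilizing law then needs $4\pi\beta N\ge l(\mu-\beta^2)$.

Now take blocks satisfying \eqref{hcond}, with sensors at their junctions and at the relative positions
\[
2^{1/4}-1\approx0.189,\qquad2^{1/2}-1\approx0.414,\qquad2^{3/4}-1\approx0.682 .
\]
This one placement, with the law \eqref{pd}, serves for every $\beta\ge0$.
For $\beta=0$ and $f=0$, the displacement is $O(t^{-3/2})$ in $L_2$ and the energy tends to zero.

\section{Conclusions}\label{SecEnd}

Necessary and sufficient conditions are obtained for sampled-data in space stabilization of an uncertain string with fixed ends, known constant wave speed and weak or zero damping.
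For a fixed placement and a fixed ratio $R$, the margin over all admissible laws has the order of $\inf_kk(\beta+\eta_k)$.
The least number of sensors has order $1+l\sqrt\mu$ and is attained by point springs and dampers.
The growth of the number of sensors as the damping vanishes is thus unavoidable on equidistant grids and is removed by a Diophantine placement.
The constants are not optimized.
Their sharp values, the dependence on $R$, and the case of an unknown variable wave speed are not settled here.

\end{document}
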